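# Fourth-root approximation algorithms for confidence bands for time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band is an envelope of minimum area that contains $k$ out of $n$ time series of length $m$. Tatti showed that the minimum can be approximated within $\sqrt n+1$. For the closely related minimum $k$-union problem, the best known guarantee is $O(n^{1/4+\epsilon})$, obtained with a running time whose exponent is polynomial in $1/\epsilon$. We improve both results. Let $\ell=n-k$ be the number of outliers and let $q=\min(k,m,\sqrt\ell)$. We give a randomized algorithm with guarantee $O(\ell^\epsilon q^{1-\log q/\log \ell})$ and running time $(nm)^{O(1)}\ell^{O(\log(2/\epsilon))}$. In polynomial time, this beats $n^{1/4}$ by a polynomial factor whenever $\ell\le n^{1-\Omega(1)}$ or $m\le n^{1/2-\Omega(1)}$. For every input, it gives an $O(\ell^{1/4})$ guarantee, with no $\epsilon$ and no logarithmic factors, in $(nm)^{O(1)}\ell^{O(\log\log \ell)}$ time. The exponent $1/4$ matches the known conditional lower bound.

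## 1 Introduction

Confidence bands summarize a collection of time series and single out those that behave abnormally. Korpela et al. [9] defined a band as a set of $k$ time series, out of $n$, whose envelope has the smallest area, and proved that finding it is **NP**-hard.

Tatti [11] gave a $(\sqrt n+1)$-approximation by viewing the task as a weighted minimum $k$-union problem. For the unweighted problem, Chlamtáč, Dinitz and Makarychev [5] obtained $O(n^{1/4+\epsilon})$ for every constant $\epsilon>0$. To our knowledge this is the strongest earlier guarantee. Their algorithm enumerates tuples whose length is polynomial in $1/\epsilon$. Under their Hypergraph Dense versus Random conjecture, neither problem has a polynomial-time $O(n^{1/4-\epsilon})$-approximation [5, 11].

In this paper we go past these upper bounds. Write $\ell=n-k$, let $m$ be the length of the time series, and let $q=\min(k,m,\sqrt\ell)$. We will show that confidence bands can be approximated within

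$$O\big(\ell^{\epsilon}\,q^{\,1-\log q/\log\ell}\big)\quad\text{in time}\quad (nm)^{O(1)}\ell^{O(\log(2/\epsilon))},$$

where all hidden constants are absolute.

The first gain is that the exponent of the running time is only logarithmic in $1/\epsilon$. Setting $\epsilon=1/\log\ell$ gives the guarantee $O(\ell^{1/4})$, and hence $O(n^{1/4})$, in $(nm)^{O(1)}\ell^{O(\log\log\ell)}$ time.

The second gain is that the guarantee depends on the number of outliers and on the length. For example, in polynomial time we obtain $O(n^{1/8+\epsilon})$ if there are at most $\sqrt n$ outliers, and $O(n^{3/16+\epsilon})$ at every confidence level if $m\le n^{1/4}$. In terms of the size of the data, the guarantee is always $O((nm)^{0.172})$.

The algorithm maintains weights that are correlated with an unknown optimal band. One round makes a constant number of guesses. If they are correct, the round either finds time series that are cheap to include or raises the correlation to a power greater than one. The correlation is bounded, so only a few rounds are needed.

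We fix notation in Section 2, find cheap sets in Section 3, and assemble them into a band in Section 4. Earlier work is discussed in Section 5, and Section 6 closes with open problems.

## 2 Preliminaries and problem definitions

The input is a set $T$ of $n$ time series, each a function from a domain $D$ of size $m$ to $\mathbb R$. The envelope area of $U\subseteq T$ is

$$s_1(U)=\sum_{i\in D}\Big(\max_{t\in U}t(i)-\min_{t\in U}t(i)\Big).$$

We use two problems from [11].

**Problem 1 (SumBand).** Given $T$, an integer $k\le n$ and a seed $x\in T$, minimize $s_1(U)$ over the sets $U\subseteq T$ with $x\in U$ and $|U|=k$.

**Problem 2 (RegBand).** Given $T$, a number $\alpha>0$ and a seed $x\in T$, minimize $s_1(U)-\alpha|U|$ over the sets $U\subseteq T$ with $x\in U$.

$\text{RegBand}(T,\alpha)$ can be solved exactly in polynomial time with a minimum cut [11, Section 3.2]. We assume that $\ell=n-k\ge2$, since otherwise we can try all solutions of SumBand. Running times count arithmetic operations, and logarithms are in base 2.

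For a time series $t$, let

$$R(t)=\{(i,y)\in D\times\mathbb R \mid y\text{ lies between }x(i)\text{ and }t(i)\},$$

and let $R(U)=\bigcup_{t\in U}R(t)$. Let $w$ denote total length. The *cost* of $U$ is

$$c(U)=w(R(U))=s_1(U\cup\{x\}).$$

The cost is monotone and subadditive. Most of our work concerns the following problem.

**Problem 3 (CheapSet).** We are given integers $\nu\ge2$ and $1\le N\le\nu$, and a set $V$ of at most $\nu$ time series, each of cost at most 1. A set $F\subseteq V$ is *$b$-cheap* if $1\le|F|\le N$ and $c(F)\le b|F|/N$. A *witness* is a set $O\subseteq V$ with $|O|=N$ and $c(O)\le1$. Assuming that a witness exists, find a $b$-cheap set with small $b$.

To state the guarantees, define for $a\ge1$ and $\nu\ge2$

$$\beta(a,\nu)=q^{\,1-\log q/\log\nu},\qquad\text{where } q=\min(a,\sqrt\nu).$$

The value $\log\beta$ is the maximum of $y-y^2/\log\nu$ over $0\le y\le\log a$. It is non-decreasing and 1-Lipschitz in both $\log a$ and $\log\nu$. Thus, changing the arguments by constant factors changes $\beta$ by a constant factor. Also, $1\le\beta(a,\nu)\le\nu^{1/4}$.

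## 3 Cheap sets

The core of this section is the following result.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $H=C\nu^\epsilon$ and $\rho=H\beta(N,\nu)$. If a witness exists, we can find a $3\rho$-cheap set with probability at least $1/2$ in $m^{O(1)}\nu^{O(\log(2/\epsilon))}$ time.*

Fix a witness $O$ and write

$$\tau=\rho/N,\qquad K=N/\rho,\qquad \gamma=\min\Big(\frac12,\frac{\log N}{\log\nu}\Big),\qquad g=K/N^\gamma .$$

If $K\le1$, every singleton is $\rho$-cheap. So we assume that $K>1$, which implies $N>C$. We write $A\gtrsim B$ if $A$ is at least a positive absolute constant times $B$. These constants do not depend on $C\ge128$, which we choose last.

The algorithm does not know $O$, so it has to guess. We say that we can *reach* an object if a polynomial-time randomized procedure, with probability at least $\nu^{-O(1)}$, either produces the object or finds a $3\rho$-cheap set. When a proof makes a choice that depends on $O$, the procedure picks at random among the $\nu^{O(1)}$ candidates. A run is abandoned if a wrong guess leaves its next step undefined. All probability bounds hold conditionally on the earlier steps, so we may chain a constant number of such procedures.

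### 3.1 Labelling time series

Our first tool assigns labels that are well spread overall, although only a few of them occur on $O$.

**Lemma 1.** *Let $P(z,u)$ be a non-negative matrix whose columns are indexed by $u\in V$. Assume that its total sum is at most 1, its column sums are at most $1/N$, and each row has at most $N$ non-zero entries. In polynomial time we can either find a $3\rho$-cheap set, or label some of the non-zero entries, using at most $2\nu^2$ labels, so that*

1. *the labels within a row are distinct;*
2. *the entries with any one label sum to at most $2/N$;*
3. *for any non-negative values attached to the non-zero entries in advance, with probability at least $1/4$, the labelled entries have at least a quarter of the total value and at most $16K$ labels occur in the columns of $O$.*

*Proof.* Let $L\subseteq V$ and let $E$ be a finite union of intervals. A maximum flow gives one of the following:

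- disjoint regions $X_u\subseteq R(u)\setminus E$ of length $\tau$, one for each $u\in L$;
- a *violator*, that is, a non-empty $F\subseteq L$ with $w(R(F)\setminus E)<\tau|F|$.

Indeed, cut $R(L)\setminus E$ at all existing endpoints, let each interval supply its length, and let each $u$ demand $\tau$ from the intervals in $R(u)$. A basic solution of this transportation problem creates at most $|L|$ new endpoints, so repeated calls take polynomial time.

We process the rows in turn and give regions to their non-zero entries. The *load* of a point is the sum of the entries whose regions contain it. Let $E$ be the set of points whose current load exceeds $1/N$. The load integrates to at most $\tau$, so $w(E)\le\tau N$.

We also keep a set $Y$ of postponed time series, initially empty. To process a row, let $L$ be its support minus $Y$ and run the flow. If it gives a violator, move the violator to $Y$ and try again. Otherwise assign the regions and go to the next row. A row adds at most $1/N$ to the load of a point, and adds nothing on $E$. Hence no load exceeds $2/N$.

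The violators are disjoint and $E$ only grows, so $c(Y)\le\tau N+\tau|Y|$. If $|Y|$ ever becomes at least $N$, then at that moment $|Y|<2N$. Any $N$ members of $Y$ are then $3\rho$-cheap, and we stop.

Otherwise, after the last row, run the flow with $L=Y$ and $E=\emptyset$. A violator would be $\rho$-cheap. If we get regions $X_u$, give $X_u$ to every non-zero entry of column $u$ that still lacks a region. Call these regions the second type, and the earlier ones the first type. Regions of the second type create load at most $1/N$, by the bound on the column sums.

Now draw $\lceil c(V)/\tau\rceil\le\nu^2$ independent uniform points from $R(V)$. Label an entry with the type of its region and the index of the first point that falls in the region. If there is no such point, leave the entry unlabelled. Regions of the same type in the same row are disjoint, which gives Claim 1. The load bounds give Claim 2.

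An entry is unlabelled with probability at most $1/e$. By Markov's inequality, the unlabelled entries have more than $3/4$ of the value with probability at most $4/(3e)<1/2$. Since $c(V)\ge\tau$ unless $P=0$, the expected number of points in $R(O)$ is at most $2/\tau=2K$. This number exceeds $8K$ with probability at most $1/4$. Each point gives at most two labels, which proves Claim 3. ∎

A *weighting* of a finite set is a non-negative function whose sum is at most 1. A weighting $Q$ of $V$ is *flat* if $Q(u)\le1/N$ for all $u$.

Given a flat weighting, we can divide its support into groups of size at most $N$ and apply Lemma 1 with one row per group. This labels the time series themselves. The *class* of a label is the set of time series carrying it. A class has weight at most $2/N$ and at most one member in each group.

### 3.2 Amplifying weightings

A time series is *good* if it is in $O$. We will also declare certain labels and matrix entries good. In each case, the *score* of a weighting is

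$$f(Q)=\sum_{u\text{ good}}Q(u)^\gamma .$$

Scores are used only in the analysis. The next lemma squares a score repeatedly while making only a constant number of guesses.

**Lemma 2.** *Let $Q$ be flat. Let $\psi$ label its support with at most $2\nu^2$ labels, each class having weight at most $3/N$. Let $\Gamma$ be a set of at most $16K$ labels, which we declare good. Assume that*

$$\sum_{u\in O,\ \psi(u)\in\Gamma}Q(u)^\gamma\ge\theta g,\qquad\text{where }\theta\gtrsim1 .$$

*Then we can reach one of the following:*

- *(a) a flat weighting of score $\gtrsim\theta$, supported inside one class of $\psi$ that has more than $N$ members;*
- *(b) a flat weighting of score $\gtrsim\theta^2$, supported inside the support of $Q$;*
- *(c) a weighting of the labels of $\psi$ of score $\gtrsim\theta^2$.*

*Proof.* After dividing $Q$ and $\theta$ by 3, we may assume that the classes have weight at most $1/N$.

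Consider non-negative matrices $P(z,u)$, where $z$ is a label of $\psi$ and $u$ is in the support of $Q$. Call $P$ *admissible* if its total sum is at most 1 and all its row and column sums are at most $1/N$. An entry is good if $z\in\Gamma$ and $u\in O$. We start from the admissible matrix with $P(\psi(u),u)=Q(u)$ and zeros elsewhere. Its score is at least $\theta g$.

*One step.* Let $S=f(P)$. Call the $N$ largest entries of each row heavy, and the rest light. A light entry is at most $1/N^2$.

Suppose that the light entries contribute at least $S/2$ to the score. Then those of some row $z\in\Gamma$ contribute at least $S/(32K)$. Multiplying them by $N$ gives a flat weighting of score at least

$$S/(32g),\tag{1}$$

and we stop.

Otherwise, apply Lemma 1 to the heavy entries, with their contributions to the score as values. Let $h(z,u)$ be the new labels, and let $\tilde P$ consist of the labelled entries. With probability at least $1/4$, we have $f(\tilde P)\ge S/8$ and the good entries use at most $16K$ new labels. Define

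$$\Pi(z,z',u')=\frac N2\sum_{u:\ h(z,u)=h(z',u')}\tilde P(z,u)\,\tilde P(z',u'),\qquad P'(z,u')=\sum_{z'}\Pi(z,z',u').$$

Each new label has weight at most $2/N$. Therefore

$$\sum_{u'}P'(z,u')\le\sum_u\tilde P(z,u)\quad\text{and}\quad\sum_zP'(z,u')\le\sum_{z'}\tilde P(z',u'),$$

so $P'$ is admissible.

Labels within a row are distinct, so the sum defining $\Pi$ has at most one term. Let $\sigma_j$ be the contribution to $f(\tilde P)$ of the entries with new label $j$. By the Cauchy–Schwarz inequality,

$$\sum_{z,z'\in\Gamma,\ u'\in O}\Pi(z,z',u')^\gamma\ \ge\ (N/2)^\gamma\sum_j\sigma_j^2\ \ge\ (N/2)^\gamma\frac{(S/8)^2}{16K}\ \ge\ \frac{\delta S^2}{g},$$

where $\delta=2^{-11}$.

For each non-zero entry of $P'$, the function $z'\mapsto\Pi(z,z',u')/P'(z,u')$ is a weighting of the labels of $\psi$. Let $\lambda$ be the largest score among these weightings. The left side above is at most $\lambda f(P')$, so

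$$\lambda f(P')\ge\delta S^2/g.\tag{2}$$

The next step uses $P'$ in place of $P$.

*The first step.* If we stop because of light entries, then the chosen row has more than $N$ non-zero entries, and (1) gives (a). Otherwise, note that each column of $P$ has a single non-zero entry, so $\lambda\le1$. Thus (2) gives $f(P')\ge\delta\theta^2g$.

*Later steps.* Inductively, $S\ge\delta\theta^2g$. If we stop because of light entries, then (1) gives (b). If $\lambda\ge\delta^2\theta^2/2$, we stop with (c). In the remaining case, (2) gives $f(P')\ge2S$.

No score exceeds $16KN\le16\nu^2$, and $g\ge1/\nu$. Hence we stop within $O(\log\nu)$ steps, and all calls to Lemma 1 succeed with probability $\nu^{-O(1)}$. The procedure needs to guess only the last step, the outcome, and the row or entry that defines the output. ∎

**Lemma 3.** *Let $Q$ be flat. The following weightings can be reached inside the support of $Q$.*

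1. *If the support has size at most $N^2$ and $f(Q)\ge\theta g$ with $\theta\gtrsim1$: either a flat weighting of score $\gtrsim\theta^2$, or a weighting of score $\gtrsim\theta^3$.*
2. *If the support has size at most $N^3$, $g\le1$ and $f(Q)\gtrsim1$: a weighting of score $\gtrsim f(Q)^3$.*

*Proof.* For Claim 1, divide the support into at most $N$ groups and apply Lemma 1. Call the labelling $\psi$, and drop the unlabelled time series. With probability at least $1/4$, a score of at least $\theta g/4$ remains, and it comes from at most $16K$ classes. Let $\Gamma$ consist of the labels whose classes contribute at least $\theta g/(128K)$ each. Together they contribute at least $\theta g/8$.

Apply Lemma 2. Outcome (a) is impossible, because the classes have at most $N$ members. Outcome (b) proves the claim. In outcome (c) we get a weighting $W$ of the labels, and we set $Q'(u)=\frac N2W(\psi(u))Q(u)$. This is a weighting, and

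$$f(Q')\ge(N/2)^\gamma\frac{\theta g}{128K}f(W)\gtrsim\theta f(W)\gtrsim\theta^3 .$$

If $g\le1$, Claim 1 extends to supports of size at most $N^3$. To see this, use at most $N^2$ groups. The only new possibility is outcome (a). It gives a flat weighting of score $\gtrsim\theta\ge\theta g$ on at most $N^2$ time series, to which we apply Claim 1.

For Claim 2, use this extension with $\theta=f(Q)$. Either we are done, or we have a flat weighting of score $\gtrsim f(Q)^2$. A second application then gives a score $\gtrsim f(Q)^4\gtrsim f(Q)^3$. ∎

### 3.3 Computing a cheap set

Lemma 3 needs a flat input but may return a weighting that is not flat. We restore flatness with a few labellings that stay fixed throughout the run. There are two cases, and in each we define two more parameters, $d$ and $f_0$.

- In the *small case*, $N^2\le\nu$. Here $\nu^\gamma=N$ and $g=1/H$. We set $d=3$ and $f_0=1$.
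- In the *large case*, $N^2>\nu$. Here $\gamma=1/2$ and $\rho=H\nu^{1/4}$. We set $d=2$ and $f_0=N/\sqrt\nu=(gH)^2\ge1$.

**Lemma 4.** *We can reach an integer $n_1$, a subset of $V$, and labellings $\phi_1,\dots,\phi_d$ of that subset, each with at most $2\nu^2$ labels. After replacing $V$ by the subset, and $O$ by a suitable subset of $O\cap V$, the following hold.*

1. *$|V|\le n_1$. In the small case $N^2\le n_1\le N^3$, and in the large case $n_1=\nu$.*
2. *Every class has at most $2n_1/N$ members, and the $d$ labels together determine a time series.*
3. *In the small case, each $\phi_i$ has a partner $\phi_j$ such that a class of $\phi_i$ and a class of $\phi_j$ share at most $5n_1/N^2$ members.*
4. *$|O|\gtrsim f_0n_1^\gamma$. Each $\phi_i$ takes at most $16K$ values on $O$, and takes each of them on $\gtrsim f_0n_1^\gamma/K$ members of $O$.*

*Proof.* Start with $n_1=\nu$, so that $|O|=f_0n_1^\gamma$. Each call to Lemma 1 below uses the uniform weights $1/n_1$, with value 1 on $O$ and value 0 elsewhere. Unlabelled time series are discarded.

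*Shrinking.* While $n_1>N^3$, which can happen only in the small case, divide $V$ into at most $n_1'=\lceil n_1/N\rceil$ groups and label it. With probability at least $1/4$, the number of good members in some class is at least

$$\frac{|O|}{64K}\ge\frac H{64}\Big(\frac{n_1}N\Big)^\gamma\ge(n_1')^\gamma .$$

Restrict $V$ and $O$ to this class $V'$, and replace $n_1$ by $n_1'$.

We guess $V'$ by taking the class of a uniformly random member of $V$, which succeeds with probability $|V'|/|V|$. These ratios telescope: by induction, with $j$ iterations left, the success probability is at least $4^{-j}/|V|$. There are $O(\log\nu)$ iterations, so we reach Claim 1 while keeping $|O|\ge f_0n_1^\gamma$.

*Labelling.* Obtain $\phi_1$ from at most $\lceil n_1/N\rceil$ groups. Divide each class of $\phi_1$ into at most $\lceil n_1/N^2\rceil$ groups, and obtain $\phi_2$ from all these groups in one call. A joint class of $(\phi_1,\phi_2)$ has at most $\lceil n_1/N^2\rceil$ members. This number is 1 in the large case, and at most $N$ in the small case.

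In the small case, pack the joint classes inside each class of $\phi_1$ into groups of size at most $N$, without splitting them. By merging groups, we can ensure that at most one of them has size $N/2$ or less. A class of $\phi_1$ thus needs at most $2\lceil n_1/N\rceil/N+1\le5n_1/N^2$ groups. Obtain $\phi_3$ from all these groups. The partner of $\phi_1$ is $\phi_2$, and the partner of the other two is $\phi_1$. Claims 2 and 3 now follow from Lemma 1.

*Pruning.* Let $M$ be the size of $O$ after shrinking. With probability at least $4^{-3}$, at least $M/64$ good time series remain, and they use at most $16K$ labels of each $\phi_i$. While some label occurs on $O$ but fewer than $M/(128\cdot48K)$ times, delete its class from $O$. This removes at most $M/128$ time series and proves Claim 4. The pruning takes place only in the analysis. ∎

From now on, $V$ and $O$ are as in Lemma 4. A *label weighting* is a weighting of the labels of one $\phi_i$, and its good labels are $\phi_i(O)$. We can move between the two kinds of weightings.

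**Lemma 5.**

1. *From a weighting $Q$ of $V$ we can reach a label weighting of score at least $f(Q)^{1/d}$. If some $\phi_j$ is constant on the support of $Q$, we can reach score at least $f(Q)^{1/(d-1)}$.*
2. *If $W$ is a label weighting for $\phi_i$, then its lift $Q(u)=\frac N{2n_1}W(\phi_i(u))$ is a weighting with $f(Q)\gtrsim f(W)f_0/g$.*

*Proof.* Normalize $Q$ to a probability distribution, which does not decrease its score. The labels determine the time series, so $Q$ is also a distribution of tuples $(z_1,\dots,z_d)$. By the chain rule,

$$f(Q)\le\sum_{z_1\in\phi_1(O)}Q(z_1)^\gamma\cdots\sum_{z_d\in\phi_d(O)}Q(z_d\mid z_1,\dots,z_{d-1})^\gamma .$$

Hence one of the $\nu^{O(1)}$ distributions on the right has score at least $f(Q)^{1/d}$, and we guess it. A constant label can be left out of the tuple. This proves Claim 1.

The lift sums to at most 1 because the classes have at most $2n_1/N$ members. By Lemma 4(4),

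$$f(Q)\gtrsim f(W)\Big(\frac N{n_1}\Big)^\gamma\frac{f_0n_1^\gamma}K=\frac{f(W)f_0}g .\qquad∎$$

*Proof of Proposition 1.* Apply Lemma 4 once, and then proceed in rounds. In both cases we maintain an invariant with a parameter $\mu\ge H$. We show that one round reaches the same invariant with a parameter $\mu'\gtrsim\mu^{3/2}$.

*Small case.* The invariant is that we have a label weighting $W$ with $f(W)\ge\mu/H$. To start with $\mu=H$, guess one good label and give it weight 1.

Let $Q$ be the lift of $W$. It is flat because $n_1\ge N^2$, and $f(Q)\gtrsim\mu$. By Lemma 4(3), each class of the partner $\phi_j$ has weight at most

$$\frac N{2n_1}\cdot\frac{5n_1}{N^2}\le\frac3N .$$

So Lemma 2 applies with $\psi=\phi_j$, $\Gamma=\phi_j(O)$ and $\theta=f(Q)/g\gtrsim\mu$.

- In outcome (a), Lemma 3(2) gives a weighting of score $\gtrsim\theta^3$ inside one class of $\phi_j$. Lemma 5 turns it into a label weighting of score $\gtrsim\theta^{3/2}$.
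- In outcome (b), Lemma 3(2) gives a weighting of score $\gtrsim\theta^6$. Lemma 5 turns it into a label weighting of score $\gtrsim\theta^2$.
- Outcome (c) is already a label weighting of score $\gtrsim\theta^2$.

In every outcome, $\mu'\gtrsim\mu^{3/2}$. Since $f(W)\le16K$, the invariant implies $\mu\le16KH\le16\nu$.

*Large case.* The invariant is that we have a flat weighting $Q$ with $f(Q)\ge\mu g^2$. The uniform weights $1/\nu$ have score $\gtrsim f_0=H^2g^2$, so we can start with $\mu=H$ if $C$ is large enough.

Since $|V|\le N^2$, Lemma 3(1) applies with $\theta=\mu g\ge1$. If it gives a flat weighting of score $\gtrsim\mu^2g^2$, the round is complete. Otherwise, Lemma 5 gives a label weighting $W$ of score $\gtrsim(\mu g)^{3/2}$.

Guess a power of two $\lambda$ with $\lambda\le f(W)<2\lambda$. Set to zero the entries of $W$ that exceed $4/\lambda^2$. They satisfy $\sqrt{W(z)}\le\lambda W(z)/2$, so the score drops by at most $\lambda/2$. The lift of what remains has score $\gtrsim\lambda f_0/g$, and its entries are at most

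$$\frac{2N}{\lambda^2\nu}=\frac{2f_0^2}{\lambda^2}\cdot\frac1N .$$

Multiplying the lift by $\min(1,\lambda^2/(2f_0^2))$ gives a flat weighting $Q'$ with

$$f(Q')\gtrsim\frac{\min(\lambda f_0,\lambda^2)}g\gtrsim g^2\min\big(\mu^{3/2}g^{1/2}H^2,\ \mu^3\big)\ge\mu^{3/2}g^2,$$

where the last inequality uses $gH\ge1$. Again $\mu'\gtrsim\mu^{3/2}$. Since $f(Q)\le N$ and $g^2\ge1/N$, the invariant implies $\mu\le\nu^2$.

*Number of rounds.* Choose $C$ so large that $\mu'\ge\mu^{4/3}$ whenever $\mu\ge C$. After $j$ successful rounds that find no cheap set, $\mu\ge H^{(4/3)^j}$. This exceeds $16\nu^2$ once $(4/3)^j\ge2/\epsilon$, which contradicts the bounds above.

Therefore a run of $O(\log(2/\epsilon))$ rounds finds a $3\rho$-cheap set with probability at least $\nu^{-O(\log(2/\epsilon))}$. Cheapness can be checked directly, so independent repetitions complete the proof. ∎

### 3.4 Computing a cheap set for short time series

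An envelope is described by only $2m$ numbers. This lets us replace $N$ by $O(m)$ through sampling.

**Proposition 2.** *Let $\rho=C\nu^\epsilon\beta(\min(N,40m),\nu)$. If a witness exists, we can find a $576\rho$-cheap set with probability at least $1/2$ in $m^{O(1)}\nu^{O(\log(2/\epsilon))}$ time.*

*Proof.* If $N\le40m$, use Proposition 1. Otherwise, sample each member of $V$ independently with probability $40m/N$. By Chebyshev's inequality, the sample contains at least $20m$ members of the witness with probability at least $9/10$.

Apply Proposition 1 to the sample with $10m$ in place of $N$, remove the output, and repeat until at least $10m$ time series have been removed. A witness exists in each of these calls, and there are at most $\nu$ of them. With $O(\log\nu)$ repetitions per call, they all succeed with probability at least $9/10$. The removed set $A$ satisfies $10m\le|A|<20m$, and so $c(A)\le6\rho$.

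Consider the $2m$ distances from $x$ to the upper and lower boundaries of the envelope of $A\cup\{x\}$. Round each of them up to a multiple of $6\rho/m$. The new envelope has area at most $18\rho$. It is described by $2m$ non-negative integers whose sum is at most $3m$. Hence it belongs to a family of at most $\binom{5m}{2m}\le2^{5m}$ envelopes that does not depend on the sample.

Fix an envelope in this family that contains fewer than $N/32$ members of $V$. Let $Z$ be the number of them that are sampled. Then $\mathbb E Z\le5m/4$, and

$$\Pr(Z\ge10m)\le2^{-10m}\,\mathbb E\,2^Z\le2^{-10m}e^{5m/4}\le2^{-8m}.$$

By the union bound, with probability at least $7/8$ no such envelope contains $10m$ sampled time series. In that event our envelope contains at least $N/32$ members of $V$. Any $\lceil N/32\rceil$ of them cost at most $18\rho$, so they form a $576\rho$-cheap set. The total failure probability is below $1/2$. ∎

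## 4 Discovering confidence bands minimizing $s_1$

Collecting cheap sets until we have $k$ time series would lose a logarithmic factor, because the price per time series rises as fewer remain to be found. We avoid this loss with regularized bands. Whenever the supply of cheap sets runs out, we replace our collection by a slightly smaller one whose area is within a constant factor of the optimum.

Algorithm 1 assumes that the data is scaled so that the optimal area lies in $[1/2,1]$. The routine $\text{Cheap}(V,N)$ discards the members of $V$ whose cost exceeds 1. It then runs Proposition 2 with $\nu=2\ell$, repeated $\Theta(\log\ell)$ times, and returns a set only after checking that it is cheap.

**Algorithm 1:** $\text{FindBand}(T,k,x,\epsilon)$

```
1  B ← RegBand(T, 1/ℓ)
2  repeat ⌈log ℓ⌉ + 2 times
3      s ← k − |B|;  G ← B
4      if s > ℓ then abort
5      while |G| < k and Cheap(T \ G, ⌈s/8⌉) returns a set F
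6          G ← G ∪ F
7      if |G| ≥ k then return k members of G, including x
8      B ← RegBand(G, 8/s)
```

To find the scale, let $r$ be the $k$th smallest value of $c(\{t\})$ over $t\in T$. The optimum lies between $r$ and $kr$. If $r=0$, the problem is trivial. Otherwise, for each $j=0,\dots,\lceil\log k\rceil$, we divide the data by $2^jr$ and run Algorithm 1. We keep the best output.

**Proposition 3 (main result).** *Let $0<\epsilon\le1$. With probability at least $1/2$, FindBand approximates SumBand within*

$$O\big(\ell^\epsilon\,\beta(\min(k,m),\ell)\big).$$

*Its running time is $(nm)^{O(1)}\ell^{O(\log(2/\epsilon))}$. All hidden constants are absolute.*

The proof uses one property of regularized bands.

**Lemma 6.** *Let $x\in O\cap G$, $c(O)\le1$ and $|G\setminus O|\le a$, where $a>0$. Then the solution $B$ of $\mathrm{RegBand}(G,1/a)$ satisfies $c(B)\le2$ and $|G\setminus B|\le2a$.*

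*Proof.* Comparing $B$ with the feasible solution $G\cap O$ gives

$$c(B)+|G\setminus B|/a\le c(G\cap O)+|G\setminus O|/a\le2.\qquad∎$$

*Proof of Proposition 3.* Line 4 ensures that every call to Cheap has at most $\ell+s\le2\ell$ time series. There are $O(\ell\log\ell)$ calls per scale, which gives the running time.

Consider the correct scale, and let $O$ be an optimal band. Every call has $N=\lceil s/8\rceil\le k$, so any set that it returns is $b$-cheap, where

$$b=576\,C(2\ell)^\epsilon\beta(\min(k,40m),2\ell)=O\big(\ell^\epsilon\beta(\min(k,m),\ell)\big).$$

Thanks to the repetitions, with probability at least $1/2$ every call that has a witness returns a set. Assume that this happens.

We claim that every pass starts with $c(B)\le2$ and $s\le\ell$. For the first pass, this follows from Lemma 6 with $G=T$ and $a=\ell$.

Suppose that a pass gets to Line 8. Its last call had no witness, so $|O\setminus G|\le N-1<s/8$. In particular, $|G|>k-s/8$. Since $|G|<k=|O|$, we also have $|G\setminus O|<|O\setminus G|<s/8$. By Lemma 6, the new band $B'$ satisfies $c(B')\le2$ and

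$$|B'|\ge|G|-s/4>k-3s/8 .$$

This proves the claim. It also shows that $s$ more than halves in each pass, so the algorithm returns on Line 7 before it runs out of passes.

In the final pass, either $s\le0$ and $G=B$, or we add fewer than $s+N\le9N$ time series in $b$-cheap sets. In both cases $c(G)\le2+9b$. The optimum is at least $1/2$, which completes the proof. ∎

**Corollary 1.** *SumBand has randomized approximation algorithms with the following guarantees:*

1. *$O(\ell^{1/4})$, in $(nm)^{O(1)}\ell^{O(\log\log\ell)}$ time;*
2. *$O(\ell^{1/4+\epsilon})$, in polynomial time for every fixed $\epsilon>0$;*
3. *$O(n^{y(1-y)+\epsilon})$ if $m\le n^y$ and $y\le1/2$, in polynomial time for every fixed $\epsilon>0$;*
4. *$O((\ell m)^{3-2\sqrt2+\epsilon})$, in polynomial time for every fixed $\epsilon>0$.*

*Proof.* Claims 1 and 2 follow from $\beta\le\ell^{1/4}$, taking $\epsilon=1/\log\ell$ for the former. Claim 3 follows from the monotonicity of $\beta$. For Claim 4, write $\min(k,m,\sqrt\ell)=\ell^y$. We have

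$$(3-2\sqrt2)(1+y)-y(1-y)=(y+1-\sqrt2)^2\ge0,$$

and so $\beta=\ell^{y(1-y)}\le(\ell^{1+y})^{3-2\sqrt2}\le(\ell m)^{3-2\sqrt2}$. ∎

The same bounds hold when no seed is given, since we can try every seed.

They also hold for weighted minimum $k$-union with $n$ sets and $m$ elements. Following the reduction in [11], represent a set by the time series that equals the weight of element $i$ if $i$ is in the set, and 0 otherwise. Add the zero series as the seed, and ask for $k+1$ time series. The area of a band is then the weight of the corresponding union.

## 5 Related work

Korpela et al. [9] introduced minimum-area bands and gave a greedy heuristic for them. The seeded formulation, regularized bands, and the connection to minimum $k$-union are due to Tatti [11]. His approximation algorithm refines the $O(\sqrt n)$-approximation of Chlamtáč et al. [4]. Lemma 6 is a standard Lagrangian argument applied to his regularized bands.

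The work closest to ours is by Chlamtáč, Dinitz and Makarychev [5], who build on the log-density method of Bhaskara et al. [1] for the densest $k$-subgraph problem. Several of our ingredients come from these papers: searching for small sets of low average cost, guessing elements of the optimum, passing back and forth between sets and elements, and paying once for all heavily used elements. The exponent $\alpha(1-\alpha)$ for $k=n^{1-\alpha}$, which is the dependence of $\beta$ on $k$, also appears in [5]. Their algorithm follows a caterpillar and makes a fresh guess for each leaf. Ours amplifies the effect of all earlier guesses in each round, which explains the logarithmic dependence on $1/\epsilon$. In addition, their reduction from small sets to exactly $k$ sets loses a logarithmic factor, which Algorithm 1 avoids.

Labelling a region by the first sample point that hits it is the idea behind min-hashing [3] and the rounding scheme of Kleinberg and Tardos [8]. Gluing two copies of a structure and applying the Cauchy–Schwarz inequality is common in extremal combinatorics; see Conlon and Lee [6]. Repeated doubling also produces the logarithmic terms in bounds for the Brown–Erdős–Sós problem [7, 10]. The union bound in Proposition 2 is an Occam's razor argument [2].

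## 6 Concluding remarks

We showed that confidence bands can be approximated within $O((n-k)^{1/4})$, and within polynomially smaller factors when the time series are short. An extra factor of $(n-k)^\epsilon$ makes the running time polynomial, with an exponent that is logarithmic in $1/\epsilon$.

When $n-k=\Theta(n)$ and $k,m\ge\sqrt n$, our polynomial-time guarantee has the same exponent as that of [5]. Under their conjecture this is unavoidable. In that range our improvements are the running time and the removal of $\epsilon$ in slightly superpolynomial time. Whether $O(n^{1/4})$ can be achieved in polynomial time for all inputs remains open.

Our results are theoretical. The constants are large and we have not implemented the algorithm, so finding a practical method with a comparable guarantee is another open problem.

## References

1. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.
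2. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Information Processing Letters 24, 1987.
3. A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
4. E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, G. Rabanca. The densest $k$-subhypergraph problem. SIAM Journal on Discrete Mathematics 32, 2018.
5. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA, 2017. arXiv:1611.07866.
6. D. Conlon, J. Lee. Finite reflection groups and graph norms. Advances in Mathematics 315, 2017.
7. O. Janzer, A. Methuku, A. Milojević, B. Sudakov. Power saving for the Brown–Erdős–Sós problem. Discrete Analysis, 2025.
8. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. Journal of the ACM 49, 2002.
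9. J. Korpela, K. Puolamäki, A. Gionis. Confidence bands for time series data. Data Mining and Knowledge Discovery 28, 1530–1553, 2014.
10. G. Sárközy, S. Selkow. An extension of the Ruzsa–Szemerédi theorem. Combinatorica 25, 2005.
11. N. Tatti. Approximation algorithms for confidence bands for time series. ECML PKDD, 2021. arXiv:2112.06225.
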